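\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks,hypertexnames=false]{hyperref}
\newcommand{\re}{\textnormal{re}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\E}{E}
\newcommand{\var}{\mathrm{var}}
\newcommand{\NB}{\textnormal{NB}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Lre}{\mathcal{L}_{\re}}
\newcommand{\ind}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{S\arabic{assumption}}
\numberwithin{equation}{section}

\title{An Elementary Proof of the Efficiency Gain from Rematching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nearest neighbour matching never uses some units as matches. Rematching, proposed by Hui and Chan, attaches each of them to its nearest neighbour in the other treatment group. Their main theorem states that, for a scalar covariate, this does not increase the large sample variance of the estimated average treatment effect. In this article, we give a short and self-contained proof. The inequality comes from a deterministic transfer of weight from used to unused units. The variance formula in the theorem comes from counting failures in Bernoulli trials. The argument replaces an invalid step in the original proof and shows, under the same assumptions, that the gain stays bounded away from zero.
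\end{abstract}

\noindent\textbf{Keywords:} Average treatment effects, nearest neighbour matching, negative binomial distribution.

\section{Introduction}
A matching estimator imputes each missing potential outcome from the $M_0$ closest units that received the other treatment. For fixed $M_0$ and a scalar covariate, \citet[Theorem~5]{abadie2006} computed its limiting variance, which exceeds the efficiency bound of \citet{hahn1998}. \citet{chen2024} extended the computation to several covariates, and \citet{lin2023} showed that bias-corrected matching can attain the bound when $M_0$ diverges. \citet{hui2026} instead keep $M_0$ fixed and rematch the units that were never chosen. Their Theorem~2 states that the variance of the new estimator is asymptotically at most that of simple matching, and gives the latter explicitly. Its proof draws on the moment bounds of \citet{abadie2006} for matching discrepancies and numbers of matches, a kissing number argument for the bias, and a gamma limit for catchment areas from \citet{abadie2002}. It also takes the probability of being unmatched to vanish, which is not the case; see Remark~\ref{rem:original}. We know of no other proof.

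This article proves the whole theorem, both the inequality and the formula, from two observations. First, rematching moves weight only from units with larger weights to units with smaller ones, which lowers the sum of squared weights. Second, if we stand at a unit and double the distances to the opposite group, then the number of times the unit is used becomes a count of failures before the $M_0$th success, taken once to the left and once to the right. The bias needs only a union bound. No result from the matching literature is assumed.

Some ingredients are borrowed. The variance decomposition is that of \citet{abadie2006}. Their description of catchment intervals by midpoints underlies our doubling of distances. Our negative binomial limit is the Poisson mixture of their gamma limit, so only its direct derivation is ours. Conditioning on pooled positions and treating group labels as random is familiar from graph-based two-sample tests \citep{henze1988,henze1999}. That equalizing transfers lower a sum of squares is a basic fact about majorization \citep{marshall2011}.

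\section{Background and setup}\label{sec:setup}
We observe independent copies $(Y_i,D_i,X_i)$, $i=1,\ldots,N$, of $(Y,D,X)$. Here $D\in\{0,1\}$ is the treatment, $Y=Y(D)$ is the observed potential outcome, and $X$ is a continuous scalar covariate with support $\mathcal X$. Ties in distance have probability zero and are ignored. The group sizes are $N_0$ and $N_1$, and the estimand is $\tau=\E\{Y(1)-Y(0)\}$. For $d=0,1$, let $f_d$ be the density of $X$ given $D=d$, and write
\begin{gather*}
\mu(d,x)=\E(Y\mid D=d,X=x),\qquad \sigma^2(d,x)=\var(Y\mid D=d,X=x),\\
e_d(x)=\pr(D=d\mid X=x),\qquad e(x)=e_1(x).
\end{gather*}

Let $\J_m(\ell)$ index the $m$ units of the opposite group that are closest to unit $\ell$, or that whole group if it has fewer than $m$ units. Fix $M_0\geq1$. Unit $i$ is used as a match $K_{M_0}(i)=\sum_\ell\ind\{i\in\J_{M_0}(\ell)\}$ times, and is called unmatched if $K_{M_0}(i)=0$. With
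\[
u_{\ell i}=\frac{\ind\{i\in\J_{M_0}(\ell)\}}{M_0},\qquad a_i=1+\sum_{\ell=1}^N u_{\ell i}=1+\frac{K_{M_0}(i)}{M_0},
\]
the simple matching estimator is
\begin{equation}\label{eq:simple}
\hat\tau_0=\frac1N\sum_{\ell=1}^N(2D_\ell-1)\Big(Y_\ell-\sum_{i=1}^N u_{\ell i}Y_i\Big)=\frac1N\sum_{i=1}^N(2D_i-1)a_iY_i.
\end{equation}

\section{Rematching estimators}\label{sec:rematch}
Rematching gives unit $\ell$ the additional matches
\[
\Lre(\ell)=\{j:K_{M_0}(j)=0,\ \ell\in\J_1(j)\}.
\]
Put $\J(\ell)=\J_{M_0}(\ell)\cup\Lre(\ell)$, $M_{\re}(\ell)=|\Lre(\ell)|$ and $M(\ell)=M_0+M_{\re}(\ell)$. With
\[
v_{\ell i}=\frac{\ind\{i\in\J(\ell)\}}{M(\ell)},\qquad b_i=1+\sum_{\ell=1}^N v_{\ell i},
\]
the rematching estimator of \citet{hui2026} is
\begin{equation}\label{eq:re}
\hat\tau=\frac1N\sum_{\ell=1}^N(2D_\ell-1)\Big(Y_\ell-\sum_{i=1}^N v_{\ell i}Y_i\Big)=\frac1N\sum_{i=1}^N(2D_i-1)b_iY_i.
\end{equation}

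\begin{remark}
Formulas \eqref{eq:simple} and \eqref{eq:re} also cover the event $\min(N_0,N_1)<M_0$, on which the estimators are usually left undefined. Under our assumptions, this event has exponentially small probability. The conditional second moments of the estimators are bounded because $\sum_i a_i$ and $\sum_i b_i$ are at most $2N$. Setting the estimators to zero on the event, or conditioning on its complement, therefore changes their variances by only $o(1/N)$.
\end{remark}

\section{Asymptotic properties}
\subsection{Decomposition and bias analysis}
Assumptions \ref{a:1}--\ref{a:3}, listed in the supplement, are the hypotheses of Theorem~2 of \citet{hui2026} without the fourth moment condition. Limits are taken as $N\to\infty$. Given all covariates and treatments, the variances of $N^{1/2}\hat\tau_0$ and $N^{1/2}\hat\tau$ are
\[
V_0^R=\frac1N\sum_{i=1}^N a_i^2\sigma^2(D_i,X_i),\qquad V^R=\frac1N\sum_{i=1}^N b_i^2\sigma^2(D_i,X_i).
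\]
Let $V^{\tau(X)}=\E[\{\mu(1,X)-\mu(0,X)-\tau\}^2]$, and let
\[
\Delta=\max\{|X_i-X_\ell|:1\leq\ell\leq N,\ i\in\J(\ell)\}
\]
be the largest matching discrepancy, with $\max\emptyset=0$. The first lemma shows that the bias can be disregarded.

\begin{lemma}[Negligible bias]\label{lem:bias}
Suppose Assumptions \ref{a:1}--\ref{a:3} hold. Then $\E(\Delta)\to0$, and
\[
N\var(\hat\tau_0)=\E(V_0^R)+V^{\tau(X)}+o(1),\qquad N\var(\hat\tau)=\E(V^R)+V^{\tau(X)}+o(1).
\]
\end{lemma}

\subsection{Variance improvement}
The two conditional variances can be compared sample by sample. The average share of matching weight that goes to the new matches is
\[
W=\frac1N\sum_{\ell=1}^N\frac{M_{\re}(\ell)}{M(\ell)}\in[0,1].
\]

\begin{lemma}[Transfer of weight]\label{lem:transfer}
Suppose that, for $d=0,1$, the function $x\mapsto\sigma^2(d,x)$ has Lipschitz constant $L$ and is at least $\underline\sigma^2$. Then, for every $N$,
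\[
V_0^R-V^R\geq\left(\frac{\underline\sigma^2}{M_0}-6L\Delta\right)W.
\]
\end{lemma}

Thus, once $6LM_0\Delta<\underline\sigma^2$, the conditional variance falls strictly whenever some unit is rematched. It remains to evaluate $\E(V_0^R)$ and to keep $\E(W)$ away from zero. One limit law does both. Write $\NB(r,q)$ for the law of the number of failures before the $r$th success in independent trials with success probability $q$. Define $Z$ by
\[
[Z\mid D=d,X=x]\sim\NB\left(2M_0,\ \frac{2e_d(x)}{1+e_d(x)}\right).
\]

\begin{lemma}[Number of uses]\label{lem:nb}
Suppose Assumptions \ref{a:1} and \ref{a:2} hold. If $\varphi$ is measurable and $|\varphi(d,x,z)|\leq C(1+z^2)$ for some constant $C$, then
\[
\E[\varphi\{D_1,X_1,K_{M_0}(1)\}]\to\E\{\varphi(D,X,Z)\}.
\]
\end{lemma}

The three lemmas give Theorem~2 of \citet{hui2026}, together with a lower bound on the gain.

\begin{theorem}[Asymptotic efficiency gain]\label{thm:main}
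Suppose Assumptions \ref{a:1}--\ref{a:3} hold. Then
\begin{align}
N\var(\hat\tau_0)&=\left(1+\frac1{2M_0}\right)\E\left\{\frac{\sigma^2(1,X)}{e(X)}+\frac{\sigma^2(0,X)}{1-e(X)}\right\}+V^{\tau(X)}\nonumber\\
&\qquad-\frac1{2M_0}\E\left[e(X)\sigma^2(1,X)+\{1-e(X)\}\sigma^2(0,X)\right]+o(1),\label{eq:formula}
\end{align}
and
\begin{equation}\label{eq:gain}
\liminf_{N\to\infty}N\{\var(\hat\tau_0)-\var(\hat\tau)\}\geq\frac{\underline\sigma^2\{\pr(Z=0)\}^2}{M_0\,\E\{Z(Z+M_0)\}}>0.
\end{equation}
In particular, $N\var(\hat\tau)<N\var(\hat\tau_0)$ for all sufficiently large $N$.
\end{theorem}

The original statement is asymptotic as well, and Section~\ref{sec:example} shows that it has to be.

\begin{remark}\label{rem:original}
\citet[Section~S2.4]{hui2026} bound $b_i$ by $1+\max\{K_{M_0}(i),1\}/M_0$. They then identify this bound with $a_i$ in the limit by asserting that $\pr\{K_{M_0}(i)=0\}\to0$. By Lemma~\ref{lem:nb}, the limit is instead $\pr(Z=0)>0$. For example, it is $4/9$ when $M_0=1$ and $e(x)=1/2$. If also $\sigma^2(d,x)=1$, their bound on $\E(V^R)$ exceeds $\E(V_0^R)$ by $4/3+o(1)$. The bound omits the weight taken away from the original matches, which Lemma~\ref{lem:transfer} accounts for.
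\end{remark}

\section{A small sample example}\label{sec:example}
The inequality can fail at a fixed sample size. Let $N=3$, $M_0=1$ and $Y(0)=Y(1)=2X+\epsilon$. Here $X$ is uniform on $[0,1]$, $D$ is a fair coin, $\epsilon$ is standard normal, and the three are independent. All our assumptions hold. Both estimators have mean zero, since exchanging the two treatments reverses their signs, and they coincide when one group is empty.

Condition on both groups being nonempty. Relabel the units so that unit 1 is alone in its group and is closer to unit 2 than to unit 3. Up to sign,
\[
\hat\tau_0=Y_1-(2Y_2+Y_3)/3,\qquad \hat\tau=Y_1-(Y_2+Y_3)/2.
\]
Put $U_j=X_j-X_1$. Symmetric functions of $(U_2,U_3)$ are unaffected by the relabelling of units 2 and 3, so $\E(U_2^2+U_3^2)=1/3$ and $\E(U_2U_3)=1/12$. Given the rank of $X_1$, the distance $|U_2|$ is at most an adjacent spacing, which has the $\textnormal{Beta}(1,3)$ law. Hence $\E(U_2^2)\leq1/10$, and the conditional second moments satisfy
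\[
\E(\hat\tau_0^2)=\frac49\left\{3\E(U_2^2)+\frac23\right\}+\frac{14}9\leq\frac{268}{135}<2=\frac12+\frac32=\E(\hat\tau^2).
\]
Therefore $\var(\hat\tau_0)<\var(\hat\tau)$.

\section{Conclusion}
Rematching gains efficiency because it moves weight to unmatched units, and these form a positive fraction of the sample when $M_0$ is fixed. The proof of Lemma~\ref{lem:transfer} applies unchanged to a vector of covariates. A scalar covariate is needed only to dispose of the bias and to read the sample as two sequences of trials.

\clearpage
\section*{Supplementary Material}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Assumptions}
\begin{assumption}\label{a:1}
The support $\mathcal X$ is a compact interval on which the density of $X$ lies between two positive constants. The densities $f_0$ and $f_1$ are continuous on $\mathcal X$.
\end{assumption}

\begin{assumption}\label{a:2}
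The observations are independent and identically distributed. Given $X$, the treatment $D$ is independent of $\{Y(0),Y(1)\}$. For some $c>0$, we have $c<e(X)<1-c$ almost surely.
\end{assumption}

\begin{assumption}\label{a:3}
For $d=0,1$, the functions $\mu(d,\cdot)$ and $\sigma^2(d,\cdot)$ are Lipschitz on $\mathcal X$ with constant $L$, and $\sigma^2(d,\cdot)\geq\underline\sigma^2>0$.
\end{assumption}

Write $g_d=\pr(D=d)f_d$, extended by zero outside $\mathcal X$, and take $e_d=g_d/(g_0+g_1)$ on $\mathcal X$. Assumptions \ref{a:1} and \ref{a:2} give $e_d\geq c$ and $g_d\geq\gamma$ throughout $\mathcal X$, for some $\gamma>0$.

\section{Proof}
\subsection{Proof of Lemma \ref{lem:bias}}
We use a standard covering argument. Cut $\mathcal X$ into $n=\lceil N^{2/3}\rceil$ cells of equal length $\delta$. Let $G$ be the event that every cell contains at least $M_0$ units of each group. Form $M_0$ disjoint batches of $\lfloor N/M_0\rfloor$ units. If $G$ fails, then some batch has no unit of some group in some cell, so
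\[
\pr(G^c)\leq2nM_0(1-\gamma\delta)^{\lfloor N/M_0\rfloor}=o(1/N).
\]
If $i\in\J(\ell)$, then $i\in\J_{M_0}(\ell)$ or $\ell\in\J_{M_0}(i)$. Hence $\Delta\leq\delta$ on $G$. As $\Delta$ is bounded, $\E(\Delta)\to0$.

Given all covariates and treatments, $\hat\tau$ has mean $\bar\tau(X)+B$, where
\begin{align*}
\bar\tau(X)&=\frac1N\sum_\ell\{\mu(1,X_\ell)-\mu(0,X_\ell)\},\\
B&=\frac1N\sum_\ell(2D_\ell-1)\Big\{\mu(1-D_\ell,X_\ell)-\sum_i v_{\ell i}\,\mu(1-D_\ell,X_i)\Big\}.
\end{align*}
We have $\sum_i v_{\ell i}\leq1$, with equality on $G$. So $|B|\leq2\sup|\mu|$ always, and $|B|\leq L\delta$ on $G$, whence $N\E(B^2)\to0$. Also $N\var\{\bar\tau(X)\}=V^{\tau(X)}$ by Assumption~\ref{a:2}. The law of total variance and the Cauchy--Schwarz inequality give
\[
N\var(\hat\tau)=\E(V^R)+N\var\{\bar\tau(X)+B\}=\E(V^R)+V^{\tau(X)}+o(1).
\]
For $\hat\tau_0$, replace $v_{\ell i}$ by $u_{\ell i}$.\qed

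\subsection{Proof of Lemma \ref{lem:transfer}}
Write $s_i=\sigma^2(D_i,X_i)$ and $t_i=(a_i+b_i)s_i$. Then
\begin{equation}\label{eq:squares}
N(V_0^R-V^R)=\sum_i(a_i-b_i)t_i=\sum_\ell\sum_i(u_{\ell i}-v_{\ell i})t_i.
\end{equation}
Fix $\ell$. The inner sum vanishes if $M_{\re}(\ell)=0$. Otherwise $\J_{M_0}(\ell)$ omits some unit of the opposite group, so it has exactly $M_0$ members. Passing from $u_{\ell i}$ to $v_{\ell i}$ then takes the total weight $M_{\re}(\ell)/M(\ell)$ evenly from $\J_{M_0}(\ell)$ and spreads it evenly over $\Lre(\ell)$. The inner sum is this weight times the average of $t_i-t_j$ over $i\in\J_{M_0}(\ell)$ and $j\in\Lre(\ell)$.

Take such a pair and put $h=2+1/M(\ell)\leq3$. Unit $j$ is unmatched and is rematched to $\ell$ only, so $a_j+b_j=h$. For unit $i$, we have $a_i+b_i\geq2+u_{\ell i}+v_{\ell i}=h+1/M_0$. The two units are in the same group and are both within $\Delta$ of $X_\ell$. Hence
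\[
t_i-t_j\geq\frac{s_i}{M_0}-h|s_i-s_j|\geq\frac{\underline\sigma^2}{M_0}-6L\Delta.
\]
Summing over $\ell$ in \eqref{eq:squares} proves the lemma.\qed

\subsection{Proof of Lemma \ref{lem:nb}}
Write $K=K_{M_0}(1)$, and condition throughout on $(D_1,X_1)=(d,x)$ with $x$ interior to $\mathcal X$. By dominated convergence, it suffices to show that $\pr(K\leq m)\to\pr(Z\leq m\mid D=d,X=x)$ for each integer $m\geq0$, and that $K$ has a geometric tail uniformly in $(N,d,x)$. Call unit $j\geq2$ a success if $D_j=d$ and a failure otherwise.

For the limit, place unit $j$ at
\[
T_j=\begin{cases}X_j-x&\text{if $j$ is a success};\\ 2(X_j-x)&\text{if $j$ is a failure}.\end{cases}
\]
If $\ell$ is a failure, the points closer to $X_\ell$ than $x$ is form the open interval between $x$ and $x+T_\ell$. So $1\in\J_{M_0}(\ell)$ if and only if fewer than $M_0$ successes are placed between $0$ and $T_\ell$. Reading outwards from $0$, we see that $K$ is the number of failures before the $M_0$th success on the left plus the same number on the right. On a side with no $M_0$th success, all failures count. In particular, the first $m+M_0$ trials on each side decide whether $K\leq m$.

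Given $T_2,\ldots,T_N$, the trials are independent, and a trial placed at $t$ succeeds with probability
\[
q(t)=\frac{g_d(x+t)}{g_d(x+t)+g_{1-d}(x+t/2)/2}.
\]
The denominator is the density of $T_j$, which is positive near $0$. Hence the first $m+M_0$ trials on each side exist with probability tending to one, and their positions tend to $0$ in probability. As $q$ is continuous at $0$, their outcomes converge jointly in law to independent trials with success probability $q(0)=2e_d(x)/\{1+e_d(x)\}$. A sum of two independent $\NB\{M_0,q(0)\}$ variables is $\NB\{2M_0,q(0)\}$, which gives the limit.

For the tail, return to the original positions. Given $X_2,\ldots,X_N$, the trials are independent with success probabilities at least $c$. If $K>2M_0m$, then more than $M_0m$ units on one side of $x$ use unit 1. The farthest of them has fewer than $M_0$ successes between itself and $x$. So, when the first $M_0m$ units on that side are split into $M_0$ strings of length $m$, some string has no success. Therefore $\pr(K>2M_0m)\leq2M_0(1-c)^m$.\qed

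\subsection{Proof of Theorem \ref{thm:main}}
The law $\NB(r,q)$ has mean $r(1-q)/q$ and variance $r(1-q)/q^2$. Thus, given $(D,X)=(d,x)$, the variable $1+Z/M_0$ has mean $1/e_d(x)$ and variance $\{e_d(x)^{-2}-1\}/(2M_0)$. By exchangeability and Lemma~\ref{lem:nb},
\[
\E(V_0^R)\to\E\left\{\Big(1+\frac Z{M_0}\Big)^2\sigma^2(D,X)\right\}
=\sum_{d=0}^1\E\left[\sigma^2(d,X)\left\{\frac{1+1/(2M_0)}{e_d(X)}-\frac{e_d(X)}{2M_0}\right\}\right].
\]
With Lemma~\ref{lem:bias}, this is \eqref{eq:formula}.

Since $0\leq W\leq1$, Lemmas \ref{lem:bias} and \ref{lem:transfer} give
\begin{equation}\label{eq:last}
N\{\var(\hat\tau_0)-\var(\hat\tau)\}\geq\frac{\underline\sigma^2}{M_0}\E(W)+o(1).
\end{equation}
Again write $K=K_{M_0}(1)$. Every unit in $\Lre(1)$ uses unit 1 as a match, so $M_{\re}(1)\leq K$. Exchangeability and the Cauchy--Schwarz inequality give
\[
[\E\{M_{\re}(1)\}]^2\leq\E\left\{\frac{M_{\re}(1)}{M(1)}\right\}\E\{M_{\re}(1)M(1)\}\leq\E(W)\,\E\{K(K+M_0)\}.
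\]
Unless a group is empty, each unmatched unit is rematched exactly once, so $\E\{M_{\re}(1)\}=\pr(K=0)+o(1)$. Lemma~\ref{lem:nb} now yields
\[
\liminf_{N\to\infty}\E(W)\geq\frac{\{\pr(Z=0)\}^2}{\E\{Z(Z+M_0)\}}.
\]
Because $c\leq e_d\leq1-c$, the denominator is positive and finite, and $\pr(Z=0)\geq c^{2M_0}$. Substituting in \eqref{eq:last} proves \eqref{eq:gain}.\qed

\end{document}
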